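# A Sharp Separation between Combinatorial Thompson Sampling and ESCB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the regret of Combinatorial Thompson Sampling (CTS) and of the optimistic policy ESCB in semi-bandits with independent Bernoulli arms. Perrault et al. observed that the posterior tails of the first and the confidence regions of the second involve the same Kullback–Leibler rate, and asked whether the two regret rates agree. We show that they do not. On open sets of instances with $n$ arms and gaps of constant order, the two coefficients of $\log T$ can be prescribed independently, up to absolute constants, anywhere between $1$ and $n$. In particular, either policy can lose a factor of order $m$ to the other, where $m$ is the largest size of an action. This order is sharp for gaps of comparable size. We also show that the regret of CTS obeys no law of large numbers. The cause is that both policies satisfy the same asymptotic equations, and these equations can have several solutions.

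## 1. Introduction

Thompson sampling [18] and optimism are the two standard ways to explore in a bandit problem. With Bernoulli arms played one at a time, they cannot be told apart at first order: Thompson sampling [9, 1] and KL-UCB [5] both attain the lower bound of Lai and Robbins [13]. Thompson sampling is also optimal when one selects any $m$ of the arms [11]. For Gaussian arms played one at a time, the agreement extends to laws of large numbers for the regret [4]; see also [8]. This paper asks whether the agreement holds for arbitrary families of sets of arms.

We first fix the notation. In a semi-bandit [12], there are $n$ independent Bernoulli arms with means $\theta\in[0,1]^n$, and an action space $\mathcal A$ of subsets of $[n]$ whose largest size is $m$. At round $t$, the agent plays $A_t\in\mathcal A$ and observes each arm of $A_t$. For a vector $x$, we write $x(A)\triangleq\sum_{k\in A}x_k$. We assume that $\theta(A)$ has a unique maximizer $A^*$ and set $\Delta_A\triangleq\theta(A^*)-\theta(A)$. The smallest and largest positive gaps are $\Delta_{\min}$ and $\Delta_{\max}$. Let
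$$\widetilde R_T\triangleq\sum_{t\le T}\Delta_{A_t},\qquad R_T\triangleq\mathbb E\widetilde R_T,\qquad K_T\triangleq\#\{t\le T:A_t\ne A^*\}.$$

The $s$-th observation of arm $k$ is read from a table $(X_{k,s})$ drawn in advance, and $\hat\theta_{k,s}$ is the mean of the first $s$ entries, with $\hat\theta_{k,0}\triangleq\theta_k$. Before round $t$, action $A$ has been played $L_{A,t}$ times, and arm $k$ has count $N_{k,t}$ and empirical mean $\bar\theta_{k,t}$. The Bernoulli divergence is $\mathrm{kl}(p,x)$, and $\mathrm{kl}_+(p,x)$ equals $\mathrm{kl}(p,x)$ if $x>p$ and $0$ otherwise. We use $0\cdot\infty=0$.

CTS [20] draws independent samples
$$\theta^+_{k,t}\sim\mathrm{Beta}\big(1+N_{k,t}\bar\theta_{k,t},\,1+N_{k,t}(1-\bar\theta_{k,t})\big)$$
and plays a maximizer of $\theta_t^+(A)$. ESCB [2] plays a maximizer of
$$\mathrm{ind}_t(A)\triangleq\max\Big\{x(A):x\in[0,1]^A,\ \sum_{k\in A}N_{k,t}\,\mathrm{kl}(\bar\theta_{k,t},x_k)\le f(t)\Big\}.$$
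We allow any tie-breaking rule and any $f$ with $f(t)\ge\log t$ and $f(t)\sim\log t$. This includes the choice $f(t)=\log t+4m\log\log t$, $t\ge3$, of [2].

CTS needs one linear maximization per round, while ESCB is in general much more expensive. Their known regret bounds have the same leading order, $n\log^2(m)\log(T)/\Delta_{\min}$ [3, 17], and later arguments reduce $\log^2m$ to $\log m$ [15, 22]. Perrault, Belomestny, Ménard, Moulines, Naumov, Tiapkin and Valko [16] proved a Kullback–Leibler tail bound for sums of independent Dirichlet processes, and hence of Beta variables. They used it to match the exact coefficient of $\log T$ for the two policies on an example with disjoint actions. They left open whether the rates agree in more general problems.

Two kinds of negative results are known, and neither answers this question. Optimism and Thompson sampling can both be far from the lower bound of Graves and Lai [7], as shown in [14, 19], but this does not separate them from each other. Zhang and Combes [21] showed that CTS can neglect the optimal action for a time exponential in $m$, but that cost does not grow with $T$.

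Our objective is to compare the coefficients of $\log T$. We prove that their ratio can be of order $m$ in either direction, and never exceeds $m\Delta_{\max}/\Delta_{\min}$. The two policies obey the same equations on the logarithmic scale, but their early behavior can lock them into different solutions forever.

Section 2 states these equations. Section 3 contains the main result (Theorem 3.3) and the failure of the law of large numbers. The two lemmas on which it rests are proved in Sections 4 and 5. Section 6 applies the equations to general action spaces. It proves that the separation is sharp, and removes the logarithmic factor in $m$ from the asymptotic bounds above.

## 2. Large deviation rates

We use the following standard properties of the Beta distribution.

**Fact 2.1.** *Let $\xi\sim\mathrm{Beta}(1+Np,1+N(1-p))$, where $N\ge0$ and $Np$ are integers, and let $x\in(0,1)$.*

1. *$\mathbb P(\xi\ge x)\le e^{-N\mathrm{kl}_+(p,x)}$. Hence $N\,\mathrm{kl}_+(p,\xi)$ is stochastically dominated by a standard exponential variable.*
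2. *$\mathbb P(\xi\ge x)\ge(1-x)^{N+1}$. If $x\le p$, then $\mathbb P(\xi\ge x)\ge(1-x)/2$.*
3. *The density of $\xi$ at $x$ is at least $e^{-N\mathrm{kl}(p,x)}$.*

The first two items follow from the identity $\mathbb P(\xi\ge x)=\mathbb P(\mathrm{Bin}(N+1,x)\le Np)$, Chernoff's bound, and the fact that $\mathrm{Bin}(N,x)$ has a median at most $\lceil Nx\rceil$. The third is the usual entropy lower bound on a binomial coefficient.

**Definition 2.2** (Rate of an action). For $A\subset[n]$ with $\Delta_A>0$, let
$$\mathcal X_A\triangleq\Big\{x\in(0,1)^{A\setminus A^*}:\sum_{k\in A\setminus A^*}(x_k-\theta_k)>\Delta_A\Big\}.$$
We call $A$ *confusing* if $\mathcal X_A\neq\emptyset$. In that case, for a nonnegative vector $w$, we set
$$I_A(w)\triangleq\inf_{x\in\mathcal X_A}\sum_{k\in A\setminus A^*}w_k\,\mathrm{kl}(\theta_k,x_k).$$

This is the Bernoulli case of the rate in the tail bound of [16]. As an infimum of nonnegative linear functions, $I_A$ is nondecreasing, positively homogeneous, superadditive and upper semicontinuous. It is also lower semicontinuous, since $w'\to w$ implies $w'\ge(1-\varepsilon)w$ eventually. For positive $w$, the inequalities of Pinsker and Cauchy–Schwarz give
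$$I_A(w)\ge\frac{2\Delta_A^2}{\sum_{k\in A\setminus A^*}1/w_k}.\tag{1}$$

The next lemma says that both policies keep every rate above $\log t$, and play an action only when its rate is at that level. We write $N_t=(N_{k,t})_k$.

**Lemma 2.3** (Balance relations). *Under either policy, the following hold almost surely.*

- *(a) $K_T\le Y\log T$ for all $T\ge2$, where $Y$ is an integrable random variable.*
- *(b) Every confusing action $A$ satisfies $I_A(N_t)\ge(1-o(1))\log t$.*
- *(c) Every confusing action $A$ satisfies $I_A(N_t)\le(1+o(1))\log t$ along the rounds with $A_t=A$.*
- *(d) Every other suboptimal action satisfies $L_{A,t}=o(\log t)$.*

*For CTS, (c) holds along all rounds with $\theta_t^+(A)\ge\theta^+_t(A^*)$, even if the confusing set $A$ is not an action.*

We prove this lemma in Section 5. A constraint of type (c) underlies the path-based bound of Gopalan, Mannor and Mansour [6] for finitely supported priors.

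**Remark 2.4.** Suppose that the sets $A\setminus A^*$ are pairwise disjoint. Then (b) and (c) give $L_{A,t}\sim\log t/I_A(\mathbf 1)$ for each confusing action. Both policies therefore satisfy $R_T/\log T\to\sum_A\Delta_A/I_A(\mathbf 1)$, where the sum is over confusing actions. This covers the example of [16].

**Remark 2.5.** Suppose that $L_{A,t}/\log t\to\ell_A$ for $A\ne A^*$, and put $w_k=\sum_{A\ni k}\ell_A$ for $k\notin A^*$. Then $I_A(w)\ge1$ for all confusing actions, with equality if $\ell_A>0$. We call such a vector $w$ an *equilibrium*.

If (1) were an equality, these would be the optimality conditions for maximizing $\sum_k\log z_k$ under linear constraints on $z_k=1/w_k$. This is the proportional fairness program of Kelly [10], and its solution is unique. The construction below thus depends on the divergence not being quadratic.

## 3. A separation through two equilibria

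Fix integers $a,b\ge1$ and set
$$J=1200,\qquad r=45Ja,\qquad q=45Jb,\qquad d=2r+2q+63,\qquad M=\kappa_0d,$$
where $\kappa_0\ge10^4$ is a sufficiently large absolute integer. We define a reference vector $\theta^0\in\{0,1\}^n$ on $n=3M+d$ arms.

The *unit arms*, where $\theta^0_k=1$, are $o_1,o_2,o_3$ and two blocks $P^*,P$ of size $M$. The *zero arms*, where $\theta^0_k=0$, are:

- $U=\{u_1,\dots,u_r\}$, split into groups $U_1,\dots,U_J$ of size $45a$;
- $V=\{v_1,\dots,v_r\}$;
- $W$, split into pairs $W_1,\dots,W_q$;
- $Z$, split into groups $Z_1,Z_2,Z_3$ of size $20$;
- a block $Q$ of size $M$.

The table lists the actions and their gaps $g_A$ under $\theta^0$. There are fewer than $n$ actions, and none contains another.

| Action | Unit arms | Zero arms | $g_A$ |
|---|---|---|---|
| $A^*$ | $P^*\cup\{o_1,o_2,o_3\}$ | none | 0 |
| $S$ | $P^*\cup\{o_1,o_2\}$ | $Q$ | 1 |
| $B_i$, $i\le r$ | $P^*\cup\{o_1,o_2\}$ | $\{u_i,v_i\}$ | 1 |
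| $C_j$, $j\le J$ | $P$ | $U_j\cup V\cup Z$ | 3 |
| $D_l$, $l\le3$ | $P^*\cup\{o_1\}$ | $W\cup Z_l$ | 2 |
| $E_i$, $i\le q$ | $P^*\cup\{o_1,o_2\}$ | $W_i$ | 1 |

The families $(B_i)$ and $(C_j)$ exclude each other. Playing the $C_j$ observes $V$ far more often than $U$, and this rules out the $B_i$. Playing the $B_i$ observes $U$ and $V$ often enough to rule out the $C_j$, whose gap is larger. The actions $D_l$ and $E_i$ add a cost of order $q$ to the first situation only. The blocks $P^*,P,Q$ decide which situation CTS reaches.

For a small $\rho>0$, depending on $n$, let
$$\Theta\triangleq\{\theta\in(0,1)^n:\|\theta-\theta^0\|_\infty<\rho/n^2\},\qquad G\triangleq\{|\hat\theta_{k,s}-\theta_k^0|\le\rho\text{ for all }k,s\}.$$
For $\theta\in\Theta$, the maximal inequality for the nonnegative reverse martingales $|\hat\theta_{k,s}-\theta^0_k|$ gives $\mathbb P(G)\ge1-1/n$.

We choose $\rho$ small enough for three estimates to hold. First, let $\eta$ be $\rho$ plus the binary entropy of $\rho$. Since $-\log(1-x)\ge x$,
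$$\mathrm{kl}_+(p,x)\ge x-\eta\qquad\text{for }p\le\rho,\ x\in[0,1].\tag{2}$$
We require $n\eta\le0.01$. Then, for $\theta\in\Theta$, the action $A^*$ is optimal and each $\Delta_A$ is within $1\%$ of $g_A$.

Second, put $h(s,g)\triangleq-s\log(1-g/s)$. For every suboptimal action $A$ and every set $F$ of more than $g_A$ of its zero arms, we require
$$0.99\,g_A\min_{k\in A:\ \theta^0_k=0}w_k\ \le\ I_A(w)\ \le\ 1.01\,h(|F|,g_A)\max_{k\in F}w_k.\tag{3}$$
The lower bound follows from (2), because the coordinates of any $x\in\mathcal X_A$ on zero arms sum to at least $g_A-2\rho$. For the upper bound, take $x_k=g_A/|F|+2\rho$ on $F$ and $x_k=\theta_k$ elsewhere. This also shows that every suboptimal action is confusing. We will use
$$h(2,1)<1.39,\qquad h(20,2)<2.11,\qquad h(45a,3)<3.11.$$

Third, we require
$$p,p'\le\rho,\quad y+y'\ge1-n\rho\quad\Longrightarrow\quad\mathrm{kl}_+(p,y)+J\,\mathrm{kl}_+(p',y')\ge5.\tag{4}$$
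Indeed, either $y\ge0.995$ or $y'\ge0.005-n\rho$. As $\rho\to0$, the resulting lower bounds tend to $\log200>5$ and $-J\log0.995>6$.

We can now estimate the cost of each situation.

**Lemma 3.1** (Two regimes). *Let $\theta\in\Theta$. Under either policy, almost surely, every limit point of $\widetilde R_T/\log T$ is at most $1.1n$. Moreover, it lies*

1. *in $[r/2,2r]$ if no $C_j$ is ever played;*
2. *in $[q/2,2q]$ if no $B_i$ is ever played.*

*Proof.* Apply Lemma 2.3(c) and (3) at the last play of a suboptimal action $A$ before $t$. This gives $0.99\,g_AL_{A,t}\le(1+o(1))\log t$. Each action therefore contributes at most $1.1$ to a limit point, which proves the first claim. The inequalities below hold for large $t$.

Suppose that no $C_j$ is played. Then $u_i$ and $v_i$ have count $L_{B_i,t}$, and the arms of $Z_l$ have count $L_{D_l,t}$. Lemma 2.3(b) and (3) give
$$L_{B_i,t}\ge0.7\log t,\qquad L_{D_l,t}\ge0.45\log t.$$
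All three $D_l$ contain $W$, so $I_{E_i}(N_t)\ge0.99\cdot1.35\log t$. By Lemma 2.3(c), the $E_i$ are played finitely often. The limit points thus lie between $0.69r$ and $1.1(r+4)$.

Suppose that no $B_i$ is played. Then the arms of $U_j$ have count $L_{C_j,t}$, and the same argument gives
$$L_{C_j,t}\ge0.3\log t.\tag{5}$$
Hence the arms of $Z$ have count at least $0.3J\log t$. The two arms of $W_i$ always have equal counts, and these are at least $0.7\log t$ by Lemma 2.3(b) for $E_i$. It follows that $I_{D_l}(N_t)\ge0.99\cdot1.4\log t$, so the $D_l$ are played finitely often. The only other action that observes $W_i$ is $E_i$, so $L_{E_i,t}\ge0.7\log t-O(1)$. The limit points lie between $0.69q$ and $1.1(q+J+1)$. ∎

The next lemma, proved in Section 4, shows that the two policies reach different regimes.

**Lemma 3.2** (Selection). *Let $\theta\in\Theta$, and condition on any table in $G$. Then ESCB never plays any $B_i$. With probability at least $1-1/n$, CTS never plays any $C_j$.*

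**Theorem 3.3** (Separation). *There is an absolute constant $\kappa$ with the following property. For all integers $a,b\ge1$, there exist $n\le\kappa(a+b)$, an action space on $[n]$, and a nonempty open set $\Theta\subset(0,1)^n$ such that, for every $\theta\in\Theta$, all positive gaps lie in $[0.99,3.03]$ and*
$$a\le\liminf_{T\to\infty}\frac{R_T^{\rm CTS}}{\log T}\le\limsup_{T\to\infty}\frac{R_T^{\rm CTS}}{\log T}\le\kappa a,$$
$$b\le\liminf_{T\to\infty}\frac{R_T^{\rm ESCB}}{\log T}\le\limsup_{T\to\infty}\frac{R_T^{\rm ESCB}}{\log T}\le\kappa b.$$

*Proof.* Take the instance above, for which $n=(3\kappa_0+1)d=O(a+b)$. By Lemma 3.2, CTS is in the first regime of Lemma 3.1 with probability at least $1-2/n$. Lemma 2.3(a) allows us to use Fatou's lemma in both directions. All limit points of $R_T^{\rm CTS}/\log T$ therefore lie in
$$\big[(1-2/n)\,r/2,\ 2r+2.2\big].$$
Likewise, ESCB is in the second regime with probability at least $1-1/n$, and the same bounds hold for it with $q$ in place of $r$. ∎

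**Remark 3.4.** Take $b=1$. Since $m\le n\le\kappa(a+1)$, the regret of CTS is asymptotically at least $m/(2\kappa^2)$ times that of ESCB. Taking $a=1$ reverses the roles. Theorem 6.1 shows that the order $m$ cannot be improved.

Both regimes are in fact possible for CTS on the same instance.

**Corollary 3.5** (No law of large numbers). *For $\theta\in\Theta$, each regime of Lemma 3.1 has positive probability under CTS. Hence, if $a>4b$ or $b>4a$, the ratio $\widetilde R^{\rm CTS}_T/\log T$ does not converge in probability to a constant, even along a subsequence.*

*Proof.* Only the second regime needs an argument. Let CTS′ be CTS run without the actions $B_i$. It satisfies (5), by Lemma 2.3(b) for the smaller action space. Each $u_i$ has count at least $\min_jL_{C_j,t}$, and each $v_i$ has count at least $J\min_jL_{C_j,t}$. By (4),
$$I_{B_i}(N_t)\ge5\min_jL_{C_j,t}\ge1.5\log t$$
for large $t$. By the last sentence of Lemma 2.3, almost surely only finitely many rounds have $\theta^+_t(B_i)\ge\theta_t^+(A^*)$ for some $i$.

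There are finitely many histories of actions and observations of each length. So some finite history of CTS′ has positive probability and is followed, with positive conditional probability, by no such round.

CTS also produces this history with positive probability. Indeed, its samples have full support, and each action is the unique maximizer at its own indicator vector. From that history on, CTS and CTS′ can be coupled to agree until such a round occurs. ∎

## 4. Selection of the equilibrium

*Proof of Lemma 3.2 for ESCB.* Suppose that $t$ is the first round at which some $B_i$ is played. Choose $j$ minimizing $L_{C_j,t}$, and call this minimum $L$. The arms of $U_j$ have count $L$. The arm $u_i$ has count at least $L$, and $v_i$ has count at least $JL$.

Let $y,y'$ be the values at $u_i,v_i$ of a maximizer in $\mathrm{ind}_t(B_i)$. Then
$$M+3-n\rho\le\mathrm{ind}_t(A^*)\le\mathrm{ind}_t(B_i)\le M+2+y+y'\le M+4.$$
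By (4), $f(t)\ge5L$.

Put $z=4.5/|U_j|\le0.1$. Give each $k\in U_j$ the value $\max(z,\bar\theta_{k,t})$, and give the other arms of $C_j$ their empirical means. The cost of this vector is at most
$$-L|U_j|\log(1-z)\le4.5L/0.9\le f(t).$$
Thus $\mathrm{ind}_t(C_j)\ge M-n\rho+4.5>M+4$, which contradicts the choice of $B_i$. ∎

For CTS, we use the effect found by Zhang and Combes [21]: a large block of unobserved arms with high means receives low samples for an exponentially long time. Here it delays the $C_j$ until the other actions have ruled them out.

*Proof of Lemma 3.2 for CTS.* Consider the policy that draws samples for all arms as CTS does, but maximizes only over the actions other than the $C_j$. Call a round *bad* if some $C_j$ has a sampled value at least that of the action played. This policy agrees with CTS until the first bad round. It suffices to show that a bad round occurs with probability at most $1/n$. Put $t_0=e^{M/200}$.

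**Rounds $t\le t_0$.** The samples on $P$ are always uniform, and
$$\theta_t^+(C_j)\le\theta^+_t(P)+d\le\theta^+_t(P)+0.05M.$$
At $t=1$, the action $S$ has sampled value at least $\theta^+_1(P^*\cup Q)$, a sum of $2M$ uniform variables. At $t\ge2$, every arm of $P^*$ has been observed, so its sample has conditional mean at least $2/3-\rho\ge0.65$. In both cases, Hoeffding's inequality bounds the probability of a bad round by $e^{-M/100}$. These rounds contribute at most $e^{-M/200}$ in total.

**Rounds $t>t_0$.** Fix such a $t$, and note that $n\le4M\le800\log t$. By increasing $\kappa_0$, we may assume that $t$ exceeds any given absolute constant. Below, $c>0$ is an absolute constant.

In any round $s$, write $\xi_k=|\theta^+_{k,s}-\theta^0_k|$. Apply Fact 2.1(1) and (2) to $\xi_k$, and use that a standard exponential variable has exponential moment $10$ at $0.9$. If all arms of a set $F$ have count at least $N$, we obtain, conditionally on the past,
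$$\mathbb P\big(\xi(F)\ge0.01+y\big)\le10^{|F|}e^{-0.9Ny}\qquad(y\ge0).\tag{6}$$

*Step 1: the optimal action is played most of the time.* Let $N_0=\lceil5000\log t\rceil$. Let $F$ range over $\{o_3\}$ and the sets of zero arms of the available suboptimal actions. By (6), except with probability $nt^{-4}$, we have $\xi(F)<1/2$ in every round before $t$ at which all arms of $F$ have count at least $N_0$. We work on this event.

Call a round *regular* if the sample of $o_3$ is at least $1/2$. A suboptimal action played in a regular round must have samples summing to at least $1/2$ on its zero arms. It has therefore been played fewer than $N_0$ times. So at most $nN_0=O(\log^2t)$ regular rounds before $t$ are suboptimal.

Each round is regular with conditional probability at least $1/2$. Except with probability $e^{-ct}$, there are at least $t/5$ regular rounds before $t/2$, and hence at least $t/6$ plays of $A^*$. All rounds in $[t/2,t)$ are then regular, so at most $nN_0$ of them are suboptimal.

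*Step 2: the zero arms of the $C_j$ are well observed.* Let $(A,F)$ be $(B_i,\{u_i,v_i\})$ or $(D_l,Z_l)$. The arms of $F$ always have a common count. If all their samples exceed $g_A/|F|$, then $A$ beats $A^*$ and the round is suboptimal. While the common count is at most $0.45\log t$, Fact 2.1(2) bounds the conditional probability of this event from below by
$$e^{-2.11(0.45\log t+1)}\ge t^{-0.95}/9.$$

Consider the event that this count is still at most $0.45\log t$ at round $t$, and that $[t/2,t)$ contains at most $nN_0$ suboptimal rounds. By comparison with a binomial variable of mean at least $t^{0.05}/20$, it has probability at most $e^{-ct^{0.05}}$.

Combining the two steps, the following holds except with probability $t^{-2}$. At round $t$, all arms of $U\cup V\cup Z$ have count at least $0.45\log t$, and all arms of $A^*$ have count at least $t/6$.

*Step 3: round $t$ is rarely bad.* If round $t$ is bad, then
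$$\xi(U\cup V\cup Z)+\xi(A^*)\ge3.$$
Either the first term is at least $2.9$, or the second is at least $0.1$. By (6), round $t$ is bad with probability at most
$$t^{-2}+10^d\,t^{-1.17}+10^ne^{-0.081t/6}\le t^{-1.1}.$$
Here we used $t\ge e^{50d}$, which gives $10^d\le t^{0.05}$.

Summing over all rounds, a bad round occurs with probability at most $e^{-M/200}+11e^{-M/2000}$. Since $n\le4M$, this is at most $1/n$ when $\kappa_0$ is large enough. ∎

## 5. Balance relations for CTS and ESCB

*Proof of Lemma 2.3.* **Part (a).** As in [1, 20], we control the inverse probability of a nearly optimistic sample. Fix $\varepsilon\in(0,1/4)$ with $4n\varepsilon<\Delta_{\min}$, and set
$$H_k\triangleq\sup_{s\ge0}e^{s\,\mathrm{kl}_+(\hat\theta_{k,s},\,\theta_k-\varepsilon)},\qquad H\triangleq\prod_{k\in A^*}\frac{H_k}{\varepsilon}.$$
For $p<\theta_k-\varepsilon$, we have $\mathbb P(\hat\theta_{k,s}=p)\le e^{-s\,\mathrm{kl}(p,\theta_k)}$ and
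$$\mathrm{kl}(p,\theta_k)\ge\mathrm{kl}(p,\theta_k-\varepsilon)+2\varepsilon^2,\qquad \mathrm{kl}(p,\theta_k-\varepsilon)\le\log(1/\varepsilon).$$
With $\gamma=\varepsilon^2/\log(1/\varepsilon)$, it follows that $\mathbb EH_k^{1+\gamma}\le1+\sum_s(s+1)e^{-s\varepsilon^2}$. By independence, $H\in L^{1+\gamma}$.

Let $s_0$ be the least integer such that $|\hat\theta_{k,s}-\theta_k|\le\varepsilon$ for all $k$ and all $s\ge s_0$. It has moments of all orders, so $\mathbb E[Hs_0]<\infty$. Set
$$\nu\triangleq s_0+\Big\lceil\varepsilon^{-2}\max\Big(2\log T,\ \max_{t\le T}f(t)\Big)\Big\rceil.$$
Call a round *fresh* if the action played contains an arm with count less than $\nu$. There are at most $n\nu$ fresh rounds.

For ESCB and $t\ge H$, the vector $\max(\bar\theta_{k,t},\theta_k-\varepsilon)$ is feasible for $A^*$. Thus $\mathrm{ind}_t(A^*)\ge\theta(A^*)-n\varepsilon$. In a round $t\le T$ that is not fresh, Pinsker's inequality gives $\mathrm{ind}_t(A_t)\le\theta(A_t)+2n\varepsilon$. Every suboptimal round in $[H,T]$ is therefore fresh, and $K_T\le H+n\nu$.

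For CTS, condition on the table. Let $\tau$ be the last round at which $N_{k,t}(\theta^+_{k,t}-\bar\theta_{k,t})^2>2\log t$ for some $k$, with $\tau=0$ if there is none. By Fact 2.1(1), applied to both tails, round $t$ has this property with probability at most $2nt^{-4}$. Hence $\mathbb E[\tau^2\mid X]\le4n$.

Whatever the past, the event $\theta^+_{k,t}\ge\theta_k-2\varepsilon$ has conditional probability at least $\varepsilon/H_k$. If $\bar\theta_{k,t}\ge\theta_k-2\varepsilon$, this follows from Fact 2.1(2). Otherwise, integrate Fact 2.1(3) over $[\theta_k-2\varepsilon,\theta_k-\varepsilon]$.

Generate the samples by inverse transform from independent uniform variables $\omega_{k,t}$. Call round $t$ *lucky* if $\omega_{k,t}>1-\varepsilon/H_k$ for all $k\in A^*$. In a lucky round, $\theta_t^+(A^*)\ge\theta(A^*)-2n\varepsilon$. Given the table, rounds are lucky independently, with probability $1/H$. Let $\sigma_i$ be the $i$-th lucky round and $\Gamma=\sup_i\sigma_i/i$. Doob's inequality for reverse martingales gives $\mathbb E[\Gamma^2\mid X]\le8H^2$.

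In the rounds of $(\tau,T]$, every arm with count at least $\nu$ has a sample within $2\varepsilon$ of its mean. While some arm of $A^*$ has count less than $\nu$, every lucky round in this interval is therefore fresh. Afterwards, every suboptimal round in the interval is fresh. It follows that
$$K_T\le\sigma_{\tau+n\nu+1}+n\nu\le\Gamma(\tau+n\nu+1)+n\nu.$$
By the conditional Cauchy–Schwarz inequality, $\Gamma$, $\Gamma\tau$ and $\Gamma s_0$ are integrable. Since $\nu=s_0+O(\log T)$, part (a) follows for both policies.

**Two consequences.** The rest of the argument is pathwise, and constants may depend on the path. For $k\in A^*$, part (a) gives $N_{k,t}\sim t$. The samples of these arms converge to $\theta_k$, and so do all their values that are feasible in an ESCB index.

For $k\notin A^*$, we have $N_{k,t}=O(\log t)$. By the law of large numbers,
$$N_{k,t}\big(\mathrm{kl}(\bar\theta_{k,t},x)-\mathrm{kl}(\theta_k,x)\big)=o(\log t),\tag{7}$$
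uniformly for $x$ in compact subsets of $(0,1)$. In the remainder of the proof, sums run over $k\in A\setminus A^*$.

**Parts (c) and (d).** For ESCB, consider the rounds with $A_t=A$, and let $y$ be a maximizer in $\mathrm{ind}_t(A)$. For CTS, consider the rounds with $\theta^+_t(A)\ge\theta^+_t(A^*)$, and let $y=\theta_t^+$. Replace each $y_k$ by $\max(y_k,\bar\theta_{k,t})$. Along these rounds,
$$\sum_k(y_k-\theta_k)\ge\Delta_A-o(1),\qquad\sum_kN_{k,t}\,\mathrm{kl}(\bar\theta_{k,t},y_k)\le(1+o(1))\log t.\tag{8}$$
The first inequality follows from the convergence on $A^*$. For ESCB, the second holds by definition. For CTS, it follows from the Borel–Cantelli lemma, since by Fact 2.1(1) the sum is dominated by a sum of $n$ independent standard exponential variables.

Suppose that $A$ is confusing. Fix $x^0\in\mathcal X_A$ and $\delta\in(0,1)$. For large $t$, the vector $(1-\delta)y+\delta x^0$ belongs to $\mathcal X_A$, and its coordinates stay in a compact subset of $(0,1)$. Convexity, (7) and (8) give
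$$I_A(N_t)\le(1+C\delta+o(1))\log t,$$
where $C$ does not depend on $\delta$. This proves (c).

Suppose instead that $A$ is suboptimal, not confusing, and played infinitely often. Then $\sum_k(1-\theta_k)\le\Delta_A$. By (8), equality holds and every $y_k$ tends to $1$. Since $\Delta_A>0$, some $k\in A\setminus A^*$ has $\theta_k<1$, and for this arm $\mathrm{kl}(\bar\theta_{k,t},y_k)\to\infty$. Thus $L_{A,t}\le N_{k,t}=o(\log t)$ along the plays of $A$, which proves (d).

**Part (b).** Fix $x\in\mathcal X_A$ and $\delta\in(0,1/2)$. Suppose that, for arbitrarily large $t$,
$$\sum_kN_{k,t}\,\mathrm{kl}(\theta_k,x_k)\le(1-2\delta)\log t.$$
By (7), there is a small box $\mathcal B\subset\mathcal X_A$ around $x$ such that, for these $t$,
$$\sum_kN_{k,s}\,\mathrm{kl}(\bar\theta_{k,s},x'_k)\le(1-\delta)\log t\qquad\text{for all }s\in[t/2,t],\ x'\in\mathcal B.$$
We take $\mathcal B$ closed, so its points satisfy the inequality defining $\mathcal X_A$ with a fixed margin.

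For ESCB, this gives $\mathrm{ind}_s(A)>\mathrm{ind}_s(A^*)$ throughout $[t/2,t]$, which contradicts (a).

For CTS, let $p_s$ be the conditional probability that round $s$ is suboptimal. By Fact 2.1(3) and the concentration of the samples on $A^*$,
$$p_s\ge\tfrac12\,\mathrm{vol}(\mathcal B)\,t^{-1+\delta}\qquad(s\in[t/2,t]).$$
However, Lévy's extension of the Borel–Cantelli lemma shows that $\sum_{s\le t}p_s$ is almost surely either bounded or asymptotic to $K_t$. This again contradicts (a).

Every limit point $w$ of $(N_{k,t}/\log t)_{k\notin A^*}$ therefore satisfies $\sum_kw_k\,\mathrm{kl}(\theta_k,x_k)\ge1$ for all $x\in\mathcal X_A$. That is, $I_A(w)\ge1$. Part (b) follows from the continuity of $I_A$. ∎

## 6. Application to general action spaces

The balance relations do not determine the regret, but they do bound it. For $k\notin A^*$, let $\Delta_k\triangleq\min_{A\ni k}\Delta_A$, with $\min\emptyset=\infty$. Define
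$$c^*\triangleq\inf\Big\{\sum_{A\ne A^*}x_A:\ x\ge0,\ I_A\Big(\sum_{A'\ne A^*}x_{A'}\mathbf 1_{A'}\Big)\ge1\text{ for every confusing action }A\Big\}.$$
This is the program of Graves and Lai [7, 2], with every suboptimal round given cost one.

**Theorem 6.1.** *On every instance with a unique optimal action, both policies satisfy, almost surely,*
$$c^*\le\liminf_{T\to\infty}\frac{K_T}{\log T}\le\limsup_{T\to\infty}\frac{K_T}{\log T}\le mc^*,\qquad\limsup_{T\to\infty}\frac{\widetilde R_T}{\log T}\le\sum_{k\notin A^*}\frac1{2\Delta_k}.$$
*The same bounds hold for $\mathbb EK_T$ and $R_T$. In particular,*
$$\limsup_{T\to\infty}\frac{R_T^{\rm CTS}}{\log T}\le m\,\frac{\Delta_{\max}}{\Delta_{\min}}\,\liminf_{T\to\infty}\frac{R_T^{\rm ESCB}}{\log T},$$
*and the same holds with the two policies exchanged.*

*Proof.* Fix a path on which Lemma 2.3 holds, and any sequence of horizons $T\to\infty$. By Helly's theorem, along a subsequence,
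$$L_{A,\lceil T^s\rceil}/\log T\to\ell_A(s)\qquad(s\in[0,1],\ A\ne A^*).$$
The functions $\ell_A$ are nondecreasing and vanish at $0$. They vanish identically if $A$ is not confusing. Put $w_k(s)=\sum_{A\ni k}\ell_A(s)$ for $k\notin A^*$. For confusing $A$, Lemma 2.3(b) gives
$$I_A(w(s))\ge s.\tag{9}$$

Suppose that $\ell_A(s_2)>\ell_A(s_1)$. Apply Lemma 2.3(c) at the last play of $A$ before $\lceil T^{s_2}\rceil$. By superadditivity,
$$I_A(w(s_1))+\big(\ell_A(s_2)-\ell_A(s_1)\big)I_A(\mathbf 1)\le s_2.\tag{10}$$
Since $I_A(\mathbf 1)>0$ by (1), inequalities (9) and (10) show that $\ell_A$ is Lipschitz.

Let $s\in(0,1)$ be a point where all the $\ell_A$ are differentiable, and call $A$ *active* if $\ell'_A(s)>0$. For an active action, (10) gives $I_A(w(s))\le s$. Superadditivity and (9) then give, for $0<\delta<s$,
$$I_A\big(w(s)-w(s-\delta)\big)\le I_A(w(s))-I_A(w(s-\delta))\le\delta.$$
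Dividing by $\delta$ and letting $\delta\to0$, we obtain
$$I_A(w'(s))\le1\qquad\text{for every active }A.\tag{11}$$

Let $x$ be feasible for $c^*$, and put $w^*=\sum_Ax_A\mathbf 1_A$. Every active $A$ contains an arm $k\notin A^*$ with $w_k'(s)\le w_k^*$. Otherwise, monotonicity and homogeneity would give $I_A(w'(s))>1$. Charge $A$ to one such arm. The derivatives $\ell'_A(s)$ of the actions charged to $k$ sum to at most $w_k^*$. Hence
$$\sum_A\ell'_A(s)\le\sum_{k\notin A^*}w_k^*\le m\sum_Ax_A.$$
Integrating over $s$ gives the upper bound on $K_T$. The lower bound holds because $(\ell_A(1))_A$ is feasible by (9).

Next, (1) and (11) give $2\Delta_A^2\le\sum_{k\in A\setminus A^*}1/w'_k(s)$ for every active $A$. Therefore
$$\sum_A\Delta_A\ell_A'(s)\le\sum_{A\text{ active}}\frac{\ell_A'(s)}{2\Delta_A}\sum_{k\in A\setminus A^*}\frac1{w_k'(s)}\le\sum_{k\notin A^*}\frac1{2\Delta_k}.$$
Integrating gives the bound on $\widetilde R_T$.

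The bounds in expectation follow from Lemma 2.3(a) and Fatou's lemma. The comparison of the two policies follows from $\Delta_{\min}K_T\le\widetilde R_T\le\Delta_{\max}K_T$. ∎

**Remark 6.2.** The bound $\sum_k1/(2\Delta_k)$ has no factor depending on $m$, unlike those of [3, 17, 22], although it is only asymptotic. Its constant $1/2$ is optimal, by the bound of [13] for single arms with means close to $1/2$.

## 7. Conclusion

CTS and ESCB share a large deviation rate, a set of balance relations and a worst-case bound, but not a regret coefficient. Among instances whose gaps are within a factor $4$ of each other, the largest ratio between their coefficients is of order $m$, in both directions. The regret of CTS can also have different orders on different runs of the same instance.

Our examples use an explicit list of actions, means close to $0$ and $1$, and large absolute constants. They rule out a general agreement theorem. They do not decide whether the coefficients agree for particular families, such as paths or matchings.
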